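# Inclusion of DAG models by sorting

Claude

*Autonomous unpublished manuscript*

This paper gives short proofs of the central results of Chapter 8 of Studený's monograph [17]. That chapter labels no statement as a theorem, so both halves of its main conclusion are proved here.

- Inclusion of DAG models is characterized by legal arrow reversals and arrow removals, and also by the difference of standard imsets (Lemmas 8.5, 8.6 and Consequence 8.4 there).
- Every score equivalent decomposable criterion is, in a unique standardized way, an affine function of the standard imset (Lemmas 8.3, 8.7 and Consequence 8.5 there).

The difficult ingredient is the graphical characterization, known as Meek's conjecture, which the chapter quotes from Chickering [2]. Here it is reduced to three inclusions of sets, each read off from the definition of an active route.

Section 1 compares the argument with earlier work, and Section 2 introduces the concepts. Meek's conjecture is proved in Section 3 and the results on imsets in Section 4. No published result is used in the proofs of the two theorems.

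## 1 Two approaches to inclusion

Suppose that every independence statement represented in an acyclic directed graph $K$ is represented in another such graph $L$. Meek [10] conjectured that $K$ can then be turned into $L$ by removing arrows and reversing covered arrows. The case of equivalent graphs is in [1], and the case of one extra adjacency in [6]. One can construct the sequence from either end.

**Adding arrows**

The general proofs known to me start from the sparse graph $L$. Chickering [2] selects each operation by an algorithm which consults both graphs. Matzkevich and Abramson [8] proposed to interchange consecutive nodes of an ordering, covering and reversing arrows on the way. Peña [11] corrected their method and obtained a second proof of the conjecture, which he extended to chain graphs in [12].

The labour in this approach lies in showing that the added arrows never create a dependence which $K$ lacks. This takes a case analysis of active routes through the new arrow, for arbitrary conditioning sets, in a graph which changes at each step.

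**Removing arrows**

The proof below starts from $K$. It also interchanges consecutive nodes, but it examines routes only in the fixed graph $L$, and conditions only on initial segments of orderings. Nothing has to be verified about the independence models of the intermediate graphs. The graphoid axioms, the equivalence of Markov properties and the description of equivalence by immoralities are not needed.

REMARK 1 The closest predecessors are [8] and [11]. Peña's correction gives priority to the terminal node which is rightmost in the target ordering, and the hypothesis of Lemma 1 below is a local relaxation of that choice. The graphs $L^\pi$ of Section 2.2 are the minimal independence maps of Verma and Pearl [18], in the form used in [13]. Walks through orderings along which these graphs become sparser appear in [14] and [7], where they are deduced from Chickering's theorem. Active paths are concatenated in [15] to describe the effect of marginalizing one node. The contribution of this paper is the exchange lemma with its direct proof, and the resulting short derivation of the whole characterization. △

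## 2 Routes and orderings

All graphs are acyclic directed graphs over a finite non-empty set $N$. Juxtaposition denotes union, and a node is identified with its singleton. The *family* of a node $i$ in $G$ is $fa_G(i)=\{i\}\cup pa_G(i)$, where $pa_G(i)$ is the set of its parents. A *descendant* of $i$ is a node reached from $i$ by a directed path of positive length. An ordering of $N$ is *consonant* with $G$ if every node comes after its parents.

An arrow $a\to b$ is *covered* if $pa_G(b)=fa_G(a)$, and its reversal is then called *legal*. A legal reversal creates no directed cycle, since that would require a directed path from $a$ to another parent of $b$, that is, to a parent of $a$. Write $K\rightsquigarrow L$ if $L$ arises from $K$ by a possibly empty sequence of legal reversals and arrow removals.

### 2.1 Active routes

A *route* is a sequence of nodes $v_0,\dots,v_n$, $n\ge 0$, in which consecutive nodes are adjacent. Nodes may repeat. An inner position $p$, $0<p<n$, is a *collider* if $v_{p-1}\to v_p\leftarrow v_{p+1}$. Given $S\subseteq N$, the route is *$S$-active* if for every inner position $p$

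$$v_p\in S \quad\Leftrightarrow\quad p \text{ is a collider}.$$

No condition is imposed on the ends. The *model* $\mathcal M_G$ consists of the triplets $\langle A,B|C\rangle$ of pairwise disjoint sets such that no $C$-active route in $G$ joins a node of $A$ to a node of $B$. Graphs with the same model are *equivalent*.

REMARK 2 This is the standard route form of d-separation, which is also the definition used in [11]. Two distinct nodes outside $C$ are joined by a $C$-active route iff they are joined by a path on which each collider is in $C$ or has a descendant in $C$, and no other inner node is in $C$; see § 5.1 of [16]. △

OBSERVATION 1 Let $S\subseteq N$.

**(i)** The existence of an $S$-active route between distinct nodes $i,j$ does not depend on whether $i$ or $j$ belongs to $S$.

**(ii)** If $a$ has no descendant in $S$, then an $S$-active route with both ends in $S$ uses no arrow out of $a$.

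**Proof:** For (i), pass to the part of the route between the last visit to $i$ and the first subsequent visit to $j$. It has neither node at an inner position.

For (ii), start at an arrow out of $a$ and follow the route in the direction of this arrow for as long as the arrows keep that direction. One stops at a collider or at an end, and thus at a descendant of $a$ in $S$. □

### 2.2 Graphs induced by orderings

CONVENTION 1 Let a graph $L$ be given. For $i\in S\subseteq N$ put

$$F(i,S)=\{\,j\in S;\ \text{an $S$-active route in $L$ joins $i$ and $j$}\,\}.$$

Note that $i\in F(i,S)$. Given an ordering $\pi$ of $N$, let $S_i$ consist of $i$ and all its predecessors. Let $L^\pi$ be the graph in which the family of each node $i$ is $F(i,S_i)$.

Thus $\pi$ is consonant with $L^\pi$. By Observation 1(i), if $j$ precedes $i$ then

$$j\to i \text{ in } L^\pi \quad\Leftrightarrow\quad \langle j,i\,|\,S_i\setminus ij\rangle\notin\mathcal M_L . \tag{1}$$

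OBSERVATION 2 If $\pi$ is consonant with $L$ then $L^\pi=L$.

**Proof:** A single arrow is an active route, so $L$ is a subgraph of $L^\pi$. Conversely, $i$ has no descendant in $S_i$. By Observation 1(ii), an $S_i$-active route from $i$ to $j\in S_i\setminus i$ begins with an arrow $i\leftarrow c$. As $c\in S_i$ and this visit to $c$ is not a collider, the route ends there. Hence $j=c\in pa_L(i)$. □

## 3 Transformational characterization

Throughout this section, routes and descendants are taken in $L$. Call a node *late* in an ordering if one of its descendants precedes it.

LEMMA 1 Suppose that $a$ immediately precedes $b$ in $\pi$, that $b$ is late and that $a$ is not. Let $\sigma$ arise from $\pi$ by exchanging $a$ and $b$. Then $a$ is not late in $\sigma$, and $L^\pi\rightsquigarrow L^\sigma$.

**Proof:** Let $S$ consist of $b$ and its predecessors in $\pi$. Since $b$ is late, there is a directed path $b\to\dots\to s$ with $s\in S\setminus b$. Stopping at the first such node, we may assume that its inner nodes are outside $S$. By assumption, $a$ has no descendant in $S\setminus b$. Nor is $b$ a descendant of $a$, for then $s$ would be one. So $a$ has no descendant in $S$, which is the first claim.

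The two graphs can differ only in the following families:

| | family of $a$ | family of $b$ |
|---|---|---|
| $L^\pi$ | $F(a,S\setminus b)$ | $F(b,S)$ |
| $L^\sigma$ | $F(a,S)$ | $F(b,S\setminus a)$ |

Put $T=F(b,S)$ and suppose first that $a\notin T$. By Observation 1(i), a route from $a$ which is $S$-active or $(S\setminus b)$-active never reaches $b$, and so it is active for both sets. Hence $F(a,S\setminus b)=F(a,S)$. The same argument applies with $a$ and $b$ interchanged, and $L^\pi=L^\sigma$.

Now suppose that $a\in T$. Three inclusions hold.

**I.** $T\setminus b\subseteq F(a,S\setminus b)$.

Indeed, let $j\in T\setminus b$. Observation 1(i) gives $(S\setminus b)$-active routes from $a$ to $b$ and from $b$ to $j$. Link them by the detour $b\to\dots\to s\leftarrow\dots\leftarrow b$. Neither junction is a collider, and $s\in S\setminus b$, so the whole route is $(S\setminus b)$-active.

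**II.** $F(a,S)\subseteq T$.

Indeed, let $j\in F(a,S)\setminus a$. Concatenate $S$-active routes from $b$ to $a$ and from $a$ to $j$. By Observation 1(ii), the junction at $a\in S$ is a collider, so the whole route is $S$-active.

**III.** $F(b,S\setminus a)\subseteq T\setminus a$.

Indeed, by Observation 1(ii), an $(S\setminus a)$-active route from $b$ to $j\in S\setminus a$ could visit $a$ only as a collider, which is forbidden. Thus it avoids $a$ and is $S$-active.

By **I**, one can remove arrows from $L^\pi$ until the family of $a$ is $T\setminus b$. The family of $b$ is $T$, so $a\to b$ is now covered. After its reversal, $a$ has the family $T$ and $b$ has the family $T\setminus a$. By **II** and **III**, further removals yield $L^\sigma$. □

LEMMA 2 $L^\pi\rightsquigarrow L$ for every ordering $\pi$.

**Proof:** As long as there is a late node, apply Lemma 1 to the first late node $b$ and its immediate predecessor $a$. No node becomes late by an exchange, and only late nodes move to the left. Hence $a$ never overtakes $b$ again, and each pair is exchanged at most once. The process therefore stops at an ordering without late nodes. This ordering is consonant with $L$, and Observation 2 applies. □

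CONSEQUENCE 1 (Meek's conjecture) If $\mathcal M_K\subseteq\mathcal M_L$ then $K\rightsquigarrow L$.

**Proof:** Take $\pi$ consonant with $K$. By (1) and Observation 2, $L^\pi$ is a subgraph of $K^\pi=K$. Hence $K\rightsquigarrow L^\pi\rightsquigarrow L$. □

REMARK 3 The bound on the length of the sequence in Theorem 4 of [2] is obtained as well. Suppose that $m$ adjacencies of $K$ are absent from $L$ and that $r$ arrows of $K$ have the opposite direction in $L$. The construction adds no arrow and reverses each arrow at most once. It therefore makes $m$ removals and at most $r+m$ reversals, that is, at most $r+2m$ operations. △

## 4 Standard imsets

Let $\delta_A$ be the function on subsets of $N$ which equals $1$ at $A$ and $0$ elsewhere. The *standard imset* of $G$ and the *elementary imsets* are

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\{\delta_{pa_G(i)}-\delta_{fa_G(i)}\},\qquad u_{\langle a,b|C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC},$$

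where $a,b$ are distinct nodes outside $C$. A *combinatorial imset* is a sum, possibly empty and with repetitions, of elementary imsets.

For a real set function $h$, write $\langle h,u\rangle=\sum_A h(A)u(A)$, and $h(i|B)=h(iB)-h(B)$ for $i\notin B$. Then

$$\langle h,u_G\rangle=h(N)-h(\emptyset)-\sum_{i\in N}h(i|pa_G(i)),\qquad \langle h,u_{\langle a,b|C\rangle}\rangle=h(b|aC)-h(b|C). \tag{2}$$

The function $h$ is *submodular* if $h(i|B)$ is non-increasing in $B$ for every $i$. In that case $\langle h,u\rangle\le 0$ for every combinatorial imset $u$.

### 4.1 Arithmetic characterization of inclusion

To return from imsets to models, one needs a set function which detects a given active route.

LEMMA 3 Let distinct nodes $x,y\notin C$ be joined by a $C$-active route in $L$. Then there is a submodular function $h$ with $\langle h,u_L\rangle\ge 0$ and $h(y|xC)<h(y|C)$.

**Proof:** Let the route from $x$ to $y$ have $k$ colliders. They split the other positions into non-empty consecutive blocks, numbered $0,\dots,k$. Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Label each position in block $j$ by $e_j$, and the $j$-th collider by $e_j-e_{j-1}$.

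Let $V_A$ be the span of the labels of all positions occupied by nodes of $A$, and put $h(A)=\dim V_A$. Since $h(i|B)$ is the dimension of the image of $V_i$ modulo $V_B$, the function $h$ is submodular.

The nodes of $C$ occupy exactly the colliders. Hence $V_C$ is the hyperplane of vectors with zero coordinate sum. As $e_0\in V_x$ and $e_k\in V_y$, one gets $h(y|C)=1$ and $h(y|xC)=0$.

Call a position a *source* if no arrow points to it from a neighbouring position. There is a collider between any two sources, so there are at most $k+1$ sources. The label of any other position is a linear combination of the labels of the neighbouring positions which point to it. Therefore $h(i|pa_L(i))$ is at most the number of sources occupied by $i$. Summation gives $\sum_i h(i|pa_L(i))\le k+1=h(N)$, which by (2) means $\langle h,u_L\rangle\ge 0$. □

REMARK 4 Building a dependence along one active path is the classical way to prove completeness of d-separation [5], and the labels above imitate the familiar parity construction at colliders. Testing imsets against sub- or supermodular functions is the method of [17]. △

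THEOREM 1 For acyclic directed graphs $K,L$ over $N$, the following conditions are equivalent:

**(a)** $\mathcal M_K\subseteq\mathcal M_L$,

**(b)** $K\rightsquigarrow L$,

**(c)** $u_L-u_K$ is a combinatorial imset.

**Proof:** The implication (a) ⇒ (b) is Consequence 1.

For (b) ⇒ (c), consider a single operation. Removing $a\to b$ adds $u_{\langle a,b|C\rangle}$ to the standard imset, where $C$ is the set of remaining parents of $b$. If $a\to b$ is covered and $C$ is the set of parents of $a$, then $a$ and $b$ together contribute $\delta_C-\delta_{abC}$ both before and after the reversal.

Suppose that (c) holds and (a) fails. Then some $\langle x,y|C\rangle$ with $x,y\in N$ belongs to $\mathcal M_K\setminus\mathcal M_L$. Take $h$ from Lemma 3. Choose an ordering $\pi$ which begins with the nodes of $C$, followed by $x$ and then $y$, and put $G=K^\pi$. By (1), $pa_G(y)\subseteq C$. Telescoping $h(N)-h(\emptyset)$ along $\pi$ in (2) gives

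$$\langle h,u_G\rangle=\sum_{i\in N}\{h(i|S_i\setminus i)-h(i|pa_G(i))\}<0,$$

because no term is positive and the term for $y$ is at most $h(y|xC)-h(y|C)$.

On the other hand, $G\rightsquigarrow K$ by Lemma 2. Thus $u_K-u_G$ is combinatorial, and by (c) so is $u_L-u_G$. This yields the contradiction $0\le\langle h,u_L\rangle\le\langle h,u_G\rangle<0$. □

In particular, every graph $G$ on a sequence from $K$ to $L$ satisfies $\mathcal M_K\subseteq\mathcal M_G\subseteq\mathcal M_L$. Write $\mathcal M_K\sqsubset\mathcal M_L$ if the inclusion is strict and no DAG model lies strictly between the two.

CONSEQUENCE 2 In each row of the following table, the three conditions are equivalent.

| | models | $K\rightsquigarrow L$ by a sequence with | $u_L-u_K$ is |
|---|---|---|---|
| (i) | $\mathcal M_K=\mathcal M_L$ | no removal | zero |
| (ii) | $\mathcal M_K\subsetneq\mathcal M_L$ | at least one removal | non-zero combinatorial |
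| (iii) | $\mathcal M_K\sqsubset\mathcal M_L$ | exactly one removal | elementary |

**Proof:** Each of the nine conditions implies those of Theorem 1, so assume the latter. Let $m\ge 0$ be the number of arrows of $K$ minus that of $L$. Every sequence in (b) has $m$ removals. Every decomposition in (c) has $m$ summands: apply (2) to $h(A)=\binom{|A|}{2}$, for which $h(i|B)=|B|$. So the last two columns say $m=0$, $m\ge1$ and $m=1$ in the respective rows.

If $m=0$ then $u_K-u_L=0$, and $\mathcal M_L\subseteq\mathcal M_K$ by Theorem 1. Conversely, that inclusion gives $-m\ge 0$. This proves (i) and (ii).

By (ii), a model strictly between $\mathcal M_K$ and $\mathcal M_L$ forces $m\ge 2$. If $m\ge2$, the graph obtained just after the first removal provides such a model. This proves (iii). □

By (i), the middle condition in (iii) says that one removal leads from a graph equivalent to $K$ to a graph equivalent to $L$. This is its form in [17].

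REMARK 5 The restatement for statistical models is the same as in [17]. If every variable takes finitely many values, and at least two, then every $\mathcal M_G$ is exactly the conditional independence structure of some probability measure [9]. Hence (a) holds iff every measure Markovian with respect to $L$ is Markovian with respect to $K$. △

### 4.2 Quality criteria as affine functions

Fix a discrete sample space and the length of a database $D$. Call a real function of $D$ *$A$-local* if it depends only on the projection of $D$ onto the variables in $A$. For $A=\emptyset$ this means that it is constant. A *quality criterion* is a real function $\mathcal Q(G,D)$. It is

- *score equivalent* if it takes equal values on equivalent graphs,
- *decomposable* if $\mathcal Q(G,D)=\sum_i q_{i|pa_G(i)}(D)$, where each $q_{i|B}$ is $iB$-local,
- *regular* if $\mathcal Q(G,D)=\sum_i\{r_{fa_G(i)}(D)-r_{pa_G(i)}(D)\}$, where each $r_A$ is $A$-local.

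The *strong* versions of the last two concepts arise if '$A$-local' is read as 'depending only on the marginal contingency table for $A$'. In either reading, the $A$-local functions form a linear space which grows with $A$. Nothing else about locality is used, so the next theorem holds in both readings.

For $A\subseteq N$, let $H_A$ be any acyclic directed graph over $N$ in which two distinct nodes are adjacent iff both lie in $A$. All choices of $H_A$ are equivalent. Indeed, whatever the conditioning set, two distinct nodes are joined by an active route iff both lie in $A$.

THEOREM 2 A criterion $\mathcal Q$ is regular iff it is score equivalent and decomposable. In that case, for every $D$ there are a unique number $s(D)$ and a unique set function $t_D$ vanishing on sets with at most one element such that

$$\mathcal Q(G,D)=s(D)-\langle t_D,u_G\rangle\qquad\text{for every } G. \tag{3}$$

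They are given by

$$s(D)=\mathcal Q(H_N,D),\qquad t_D(A)=\mathcal Q(H_A,D)-\mathcal Q(H_\emptyset,D), \tag{4}$$

and the function $D\mapsto t_D(A)$ is $A$-local.

**Proof:** A regular criterion is clearly decomposable. By (2) with $h(A)=r_A(D)$, it depends on $G$ only through $u_G$. So it is score equivalent by Consequence 2(i).

Let $\mathcal Q$ be score equivalent and decomposable. Then (4) does not depend on the choice of the graphs $H_A$, and $t_D(A)=0$ for $|A|\le1$. For $i\notin B$, one can obtain $H_{iB}$ from $H_B$ by drawing all arrows from $B$ to $i$. Only the parents of $i$ change, so

$$t_D(i|B)=q_{i|B}(D)-q_{i|\emptyset}(D). \tag{5}$$

Adding the elements of $A$ one at a time shows that $t_D(A)$ is $A$-local. By (5), the functions $r_A(D)=t_D(A)+\sum_{i\in A}q_{i|\emptyset}(D)$ satisfy $r_{iB}-r_B=q_{i|B}$, so $\mathcal Q$ is regular. Summing (5) over the families of $G$ and using (2) gives

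$$\mathcal Q(G,D)-\mathcal Q(H_\emptyset,D)=t_D(N)-\langle t_D,u_G\rangle ,$$

which is (3).

For uniqueness, let $s(D)$ and $t_D$ be any pair with the required properties. For $G=H_A$ the sum in (2) telescopes to $t_D(A)$, so (3) reads $\mathcal Q(H_A,D)=s(D)-t_D(N)+t_D(A)$. This forces (4). □

CONSEQUENCE 3 If $\mathcal Q$ is regular and $\mathcal M_K\sqsubset\mathcal M_L$, then $u_L-u_K$ is an elementary imset $u_{\langle a,b|C\rangle}$ and

$$\mathcal Q(K,D)-\mathcal Q(L,D)=\langle t_D,u_{\langle a,b|C\rangle}\rangle .$$

**Proof:** Combine Consequence 2(iii) with (3). □

REMARK 6 In [17], and in Lemma 5 of [3], the set function is built by a recursion whose consistency is checked by induction; in [17] it is standardized afterwards. Formula (4) replaces both steps. The use of complete graphs as a reference for scores goes back to work on Bayesian criteria, see [4]. The earlier proofs of Theorem 2 were already elementary, and the principal simplification in this paper is that of Theorem 1. △

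# Bibliography

[1] D. M. Chickering: A transformational characterization of equivalent Bayesian network structures, in Uncertainty in Artificial Intelligence 11, Morgan Kaufmann 1995, pp. 87-98.

[2] D. M. Chickering: Optimal structure identification with greedy search, Journal of Machine Learning Research 3 (2002), pp. 507-554.

[3] J. Cussens, D. Haws, M. Studený: Polyhedral aspects of score equivalence in Bayesian network structure learning, arXiv:1503.00829.

[4] D. Geiger, D. Heckerman: Parameter priors for directed acyclic graphical models and the characterization of several probability distributions, Annals of Statistics 30 (2002), pp. 1412-1440.

[5] D. Geiger, J. Pearl: On the logic of causal models, in Uncertainty in Artificial Intelligence 4, North-Holland 1990, pp. 3-14.

[6] T. Kočka, R. R. Bouckaert, M. Studený: On characterizing inclusion of Bayesian networks, in Uncertainty in Artificial Intelligence 17, Morgan Kaufmann 2001; arXiv:1301.2282.

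[7] W.-Y. Lam, B. Andrews, J. Ramsey: Greedy relaxations of the sparsest permutation algorithm, arXiv:2206.05421.

[8] I. Matzkevich, B. Abramson: Deriving a minimal I-map of a belief network relative to a target ordering of its nodes, in Uncertainty in Artificial Intelligence 9, Morgan Kaufmann 1993; arXiv:1303.1473.

[9] C. Meek: Strong completeness and faithfulness in Bayesian networks, in Uncertainty in Artificial Intelligence 11, Morgan Kaufmann 1995, pp. 411-418.

[10] C. Meek: Graphical models: selecting causal and statistical models, PhD thesis, Carnegie Mellon University 1997.

[11] J. M. Peña: Finding consensus Bayesian network structures, arXiv:1101.1715.

[12] J. M. Peña: Towards optimal learning of chain graphs, arXiv:1109.5404.

[13] G. Raskutti, C. Uhler: Learning directed acyclic graphs based on sparsest permutations, arXiv:1307.0366.

[14] L. Solus, Y. Wang, C. Uhler: Consistency guarantees for greedy permutation-based causal inference algorithms, arXiv:1702.03530.

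[15] C. Squires, J. Amaniampong, C. Uhler: Efficient permutation discovery in causal DAGs, arXiv:2011.03610.

[16] M. Studený: Bayesian networks from the point of view of chain graphs, in Uncertainty in Artificial Intelligence 14, Morgan Kaufmann 1998, pp. 496-503.

[17] M. Studený: Probabilistic Conditional Independence Structures, Springer 2005, Chapter 8 (Learning). Statements are cited by their labels in the manuscript version of the chapter.

[18] T. Verma, J. Pearl: Causal networks: semantics and expressiveness, in Uncertainty in Artificial Intelligence 4, North-Holland 1990, pp. 69-76.
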